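# Accelerated ADMM beyond the Penalty 5/(3L): a Lower Bound that Restarting Cannot Avoid

Claude

*Autonomous unpublished manuscript*

**Abstract—** The accelerated alternating direction method of multipliers (ADMM) of Pejcic and Jones has an $O(1/k^2)$ dual rate when the second cost function is strongly convex quadratic and the penalty satisfies $c<1/L$, where $L$ is the largest eigenvalue of the inverse Hessian. Its authors suggest that restarting could preserve the acceleration at larger penalties. This paper determines how far that is possible in the worst case, for a fixed penalty, extrapolation parameters in $[0,1]$, and relaxation factors in $(0,2]$ bounded away from zero. For every $c>5/(3L)$ and every $N$, a bound-constrained quadratic program of size polynomial in $N$ is constructed on which all such parameter sequences leave a dual error of $\Omega(1/N)$ throughout the first $N$ iterations. No restarting rule of this kind, even one that knows the whole problem, then improves on the worst-case order of classical ADMM. The limit is exact: for $c\le 5/(3L)$ an explicit parameter sequence attains $O(1/k^2)$.

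## I. INTRODUCTION

The alternating direction method of multipliers (ADMM) is a standard algorithm for the model

$$\text{minimise}\quad f_1(x)+f_2(Ax). \tag{1}$$

As in [1], $f_1$ is taken to be closed proper convex, either its domain is bounded or $A'A$ is invertible, and $f_2(z)=\frac12z'Pz+p'z$ with $P$ positive definite. The Fenchel dual minimises $d=d_1+d_2$, where $d_1(\lambda)=f_1^*(-A'\lambda)$ and $d_2=f_2^*$. The Hessian of $d_2$ is $Q=P^{-1}$, with largest eigenvalue $L$.

Pejcic and Jones [1] obtain an accelerated ADMM from the accelerated Douglas-Rachford (DR) splitting of Patrinos, Stella and Bemporad [2]. With penalty $c>0$ and $y_0=v_0$, their method is equivalent ([1], Lemma 1) to

$$\begin{aligned}\lambda_k&=\operatorname{prox}_{cd_2}(y_k), & v_{k+1}&=y_k+\rho_k(\mu_k-\lambda_k),\\ \mu_k&=\operatorname{prox}_{cd_1}(2\lambda_k-y_k),\quad & y_{k+1}&=v_{k+1}+\beta_k(v_{k+1}-v_k).\end{aligned}\tag{2}$$

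The sequence $\{(\rho_k,\beta_k)\}$ will be called a *schedule*. Classical ADMM has $\rho_k\equiv1$, $\beta_k\equiv0$, and a restart is a step with $\beta_k=0$. Progress is measured by the dual error $\Delta_k=d(\mu_k)-d^*$, relative to the distance from $v_0$ to the fixed point $v^*$.

The $O(1/k^2)$ guarantee of [1], [2] needs $cL<1$. For larger penalties, [1] tests a heuristic version with $\rho_k\equiv1$ and observes that it can diverge. It proposes to look for a restarting scheme, in the manner of [3], that restores convergence without losing the acceleration.

Later work has sharpened the bounds on the underlying envelope function [4], and an accelerated rate for non-quadratic smooth $d_2$ has been conjectured for $cL\le1$ [5]. Without extrapolation, the best iterate has error $O(1/N)$ for every penalty [6], and sharp last-iterate bounds are known for $cL\le15/7$ [7]. On the negative side, Poon and Liang [8] explain the failure of inertial ADMM by complex eigenvalues of its linearisation. That argument does not exclude restarting, since ordinary ADMM steps damp an unstable mode again. Non-acceleration results for other methods concern constant parameters [9], or use an instance tailored to a prescribed schedule [10].

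This paper constructs one instance that defeats all schedules simultaneously. If $cL>5/3$, every schedule with $\beta_k\in[0,1]$ and $\rho_k\in[\underline\rho,2]$, where $\underline\rho>0$ is fixed, satisfies

$$\min_{k<N}\Delta_k\ \ge\ \text{const}\cdot\frac{\|v_0-v^*\|^2}{cN}$$

on a quadratic program (QP) that depends on $N$ but not on the schedule. If $\rho_k\le1$, as in the heuristic of [1], this holds already for $cL>(1+\sqrt5)/2$. Conversely, an explicit schedule attains $O(1/k^2)$ whenever $cL\le5/3$.

Section II introduces the building blocks of the instance. Section III proves the lower bound, Section IV shows that the limit $5/3$ is attained, and Section V concludes.

## II. THEORETICAL TOOLS

### A. Normalised splitting and the classical rate

Replacing $d_i$ by $cd_i$, all proofs take $c=1$, so that the largest eigenvalue of $Q$ is $\ell:=cL$. After a translation, and after moving an affine term between $d_1$ and $d_2$, one can also take $v^*=0$, $d_2(\lambda)=\frac12\lambda'Q\lambda$ and $d^*=d(0)=0$.

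Let $G_k=\lambda_k-\mu_k$. Then $y_k=(I+Q)\lambda_k$ and $G_k-Q\lambda_k\in\partial d_1(\mu_k)$. Hence, for all $\lambda$,

$$d(\lambda)\ge\Delta_k+\langle(I-Q)G_k,\lambda-\mu_k\rangle+\tfrac12\|\lambda-\mu_k\|_Q^2. \tag{3}$$

Setting $\lambda=0$ and discarding the term $-\frac12\|\lambda_k\|_Q^2$ gives

$$\Delta_k\le\langle G_k,\lambda_k\rangle+(\ell/2-1)\|G_k\|^2. \tag{4}$$

For classical ADMM, firm nonexpansiveness of the DR operator gives $\sum_k\|G_k\|^2\le\|v_0\|^2$. Also, $\lambda_{k+1}=\lambda_k-(I+Q)^{-1}G_k$ gives

$$2\langle G_k,\lambda_k\rangle\le\|\lambda_k\|_{I+Q}^2-\|\lambda_{k+1}\|_{I+Q}^2+\|G_k\|^2.$$

Summing (4) for $\ell\ge1$ recovers the known order [6], which serves as the benchmark:

$$\min_{k<N}\Delta_k\le\frac{\ell\,\|v_0-v^*\|^2}{2cN}. \tag{5}$$

### B. Integrators and oscillators

The following assumption holds until the end of Section III. All constants there depend only on the numbers that it fixes.

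**Assumption 1.** *A number $\underline\rho\in(0,1]$ is fixed, and either (a) $\ell>5/3$ and $\bar\rho=2$, or (b) $\ell>(1+\sqrt5)/2$ and $\bar\rho=1$. Schedules satisfy $\rho_k\in[\underline\rho,\bar\rho]$ and $\beta_k\in[0,1]$.*

The instance is assembled from two kinds of elements, each with a scalar input $g_k$ and a scalar output $o_k$. Zero eigenvalues of $Q$ are allowed for now and removed at the end.

An *integrator* is a single coordinate with $Q=0$, on which $\mu_k=o_k=y_k+g_k$ and $v_{k+1}=y_k+\rho_kg_k$. Therefore

$$o_k=v_0+\sum_{i\le k}w_{ki}g_i,\qquad w_{kk}=1,\qquad w_{ki}=\rho_i\sum_{l=i}^k\beta_i\cdots\beta_{l-1}\quad(i<k), \tag{6}$$

where an empty product equals one. For $j\le k<j+T$ it follows that

$$w_{kj}\ge\underline\rho,\qquad\sum_{i=j}^kw_{ki}\le2T^2,\qquad\sum_{i=j}^kw_{ki}-\sum_{i=j}^{k-1}w_{k-1,i}\ge\underline\rho. \tag{7}$$

An *oscillator* is a pair of coordinates with $Q=\operatorname{diag}(0,\ell)$, on which $\mu_k=o_ku$ is constrained to the line spanned by $u=(\cos\vartheta,\sin\vartheta)'$. The same planar problem is used for a different purpose in [7]. Put $a=\frac{\ell-1}{\ell+1}$, $R=\operatorname{diag}(1,-a)$ and $H=\frac12(I+R)-uu'R$. The oscillator obeys

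$$o_k=u'Ry_k+g_k,\qquad v_{k+1}=y_k-\rho_k(Hy_k-ug_k). \tag{8}$$

### C. Chains

A *chain* is a finite sequence of elements, numbered from $0$. Element $0$ is an integrator with a positive initial value, and all others start at zero. The function $d_1$ is the sum of the indicators of the oscillators' lines and of the *links*

$$\eta_i\max\{0,\ s_io^{(i-1)}-o^{(i)}-\tau_i\},\qquad i\ge1. \tag{9}$$

Here $o^{(i)}$ is the coordinate of element $i$, measured along $u$ for an oscillator. A link has a weight $\eta_i>0$, a threshold $\tau_i\ge0$ and a sign $s_i=\pm1$, with $s_i=1$ whenever element $i-1$ is an integrator. The second entry of the maximum is called its *argument*.

The optimality condition for $\mu_k$ assigns to link $i$ a *force* $F^{(i)}_k\in[0,\eta_i]$. The force equals $\eta_i$ if the argument is positive and $0$ if it is negative. Element $i$ then follows (6) or (8) with the input

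$$g^{(i)}_k=F_k^{(i)}-s_{i+1}F_k^{(i+1)},$$

where missing links contribute zero. The forces are unique, by back substitution from the last element.

An *extension* of a chain is obtained by appending zero or more elements. The following property will be used twice.

**(P)** Suppose that the last output of a chain satisfies $so_k\le\tau$ for all $k<j$. In any extension whose first new link has sign $s$ and threshold $\tau$, all new forces vanish before time $j$. Up to and including time $j$, the states $(y_k,v_k)$ of the old elements are unchanged and those of the new elements are zero.

Indeed, the old $\mu_k$ padded with zeros satisfies the optimality condition of the extension, so (P) follows by induction on $k$.

## III. A LOWER BOUND FOR ALL SCHEDULES

To beat classical ADMM, a schedule needs many long stretches with $\beta_k$ close to one. An oscillator grows exponentially during such a stretch, but later steps can damp it. Its amplitude is therefore stored in an integrator, which restarts cannot reset, and released into a fresh oscillator when the next stretch begins. The waiting costs only a polynomial factor, so frequent long stretches produce a cascade that destroys the objective value.

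### A. Amplification

The first lemma is a Lyapunov-type instability argument, with one indefinite form serving all relaxation factors.

**Lemma 1.** *There exist an angle $\vartheta$, constants $\delta,\gamma\in(0,1)$ and integers $n_1\ge n_0\ge1$ with the following property. Let $n\ge n_1$ and $\beta_k\ge1-\delta$ for $b\le k<b+n$. Suppose that an oscillator has $y_b=v_b=0$, and that its input lies in $[0,\eta]$ during these $n$ steps and equals $\eta$ during the first $n_0$ of them. Then $|o_k|\ge\eta e^{\gamma n}$ for some $k\in[b,b+n)$.*

*Proof:* Take $b=0$ and $\eta=1$. Let $\xi$ be a non-real complex number with $\operatorname{Re}\xi=1$, such that $|\xi|=2$ in case (a) and $|\xi|=2\sqrt{\ell^2-1}>2$ in case (b). Define the non-real number $h$ by

$$1/\bar h=\ell+1-\sqrt{\ell^2-1}\;\bar\xi/|\xi|.$$

The relation $|1/h-\ell-1|^2=\ell^2-1$ is equivalent to $|1-2h|^2=a$. The matrix $I-2H=(2uu'-I)R$ has determinant $a$ and trace $(1+a)\cos2\vartheta$. Since $2\sqrt a\le1+a$, the angle can be chosen so that $h$ is an eigenvalue of $H$. A suitably scaled left eigenvector then identifies $\mathbb R^2$ with $\mathbb C$, turning $H$ into multiplication by $h$ and $u$ into $1$.

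Let $X_k=(\zeta_k,m_k)=(y_k-1/h,\ y_k-v_k)$. A step with input one is the linear map

$$r=-\rho h\zeta,\qquad m^+=\beta(m+r),\qquad\zeta^+=\zeta+r+m^+.$$

Consider the form $S(X)=\operatorname{Re}(\xi\bar\zeta m)-|m|^2$. For $\beta=1$, expansion gives

$$\begin{aligned}S(X^+)-S(X)&=|m|^2+|r|^2+\operatorname{Re}(\bar\xi\bar mr)+\operatorname{Re}(\xi\bar\zeta r)\\&=|m+\bar\xi r/2|^2+\rho|h|^2B|\zeta|^2,\end{aligned} \tag{10}$$

where

$$B=|\xi|\sqrt{\ell^2-1}-\ell-1-\rho\,(|\xi|^2/4-1).$$

In case (a), $B=2\sqrt{\ell^2-1}-\ell-1>0$. In case (b), $B\ge\ell^2-\ell-1>0$. Thus (10) is positive definite. By compactness, there are $\delta,\epsilon>0$ such that $S(X^+)-S(X)\ge2\epsilon\|X\|^2$ for all $\rho\in[\underline\rho,\bar\rho]$ and $\beta\in[1-\delta,1]$.

Any other input in $[0,1]$ changes $X^+$ by a bounded vector. Young's inequality therefore gives a constant $C$ with

$$S(X_{k+1})\ge S(X_k)+\epsilon\|X_k\|^2-C\,\mathbf 1_{\{g_k\ne1\}}.$$

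Here $S(X_0)=0$ and $S(X_1)\ge S_1:=\epsilon/|h|^2$. Choose $\epsilon'>0$ with $\epsilon\|X\|^2\ge2\epsilon'S(X)$ for all $X$, and then $n_0$ with $\epsilon'(1+\epsilon')^{n_0-1}S_1\ge C$. By induction,

$$S(X_k)\ge(1+\epsilon')^{k-1}S_1,\qquad1\le k\le n. \tag{11}$$

It remains to detect this growth in the output. Return to real coordinates and let $M=1+\max_{k<n}|o_k|$, so that $|u'Ry_k|\le M$ for $k<n$. The point $v_{k+1}=(y_{k+1}+\beta_kv_k)/(1+\beta_k)$ is a convex combination, so also $|u'Rv_k|\le M$ for $k<n$. By (8), $|u'RHy_k|\le3M/\underline\rho$ for $k\le n-2$.

The rows $u'R$ and $u'RH$ are independent because $H$ has no real eigenvalue. Hence $y_k$, and by the same convex combination $v_k$, are $O(M)$ for $k\le n-2$. This gives $S(X_{n-2})=O(M^2)$, and (11) yields the claim for small $\gamma$ and large $n_1$. $\square$

An integer interval on which $\beta_k\ge1-\delta$ will be called a *window*. Enlarge $n_1$ so that $e^{\gamma n}>3(n+1)$ for all $n\ge n_1$. Let $K_0$ bound, over all schedules, the first $n_0$ values $|o_k|$ of an oscillator that starts at zero and has inputs in $[0,1]$.

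### B. Storage and release

Fix a schedule. A chain that ends in an integrator is *charged with level $\alpha$ at time $j$* if the following hold in each of its extensions:

1. The links beyond this integrator carry no force before time $j$.
2. At every $k\ge j$, its initial value and the forces of its incoming link together contribute at least $\underline\rho\alpha$ to its output (6).

A single integrator with initial value $\alpha$ is charged with level $\alpha$ at time $0$.

**Lemma 2.** *To a chain charged with level $\alpha$ at time $j$, append an integrator through a link with threshold $0$ and weight $\kappa=\underline\rho\alpha/(8T^2)$. In every extension of the resulting chain, the argument of this link is at least $\underline\rho\alpha/2$ for $j\le k<j+T$.*

*Proof:* The force of the link vanishes before $j$ and is at most $\kappa$ afterwards. By (7), the charged integrator has output at least $\underline\rho\alpha-2\kappa T^2$. The new integrator has output at most $2\kappa T^2$, since any further link can only lower it. $\square$

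A *stage* is described by a sign $s$ and integers $T,n,i_1,i_2$ with

$$n_1\le n\le T,\qquad0\le i_1\le5T^2/\underline\rho,\qquad0\le i_2\le n.$$

Given a level $\alpha$, the stage appends three elements and defines a new level $\alpha^+$:

| Element | Weight of incoming link | Threshold | Sign |
|---|---|---|---|
| integrator (the *clock*) | $\kappa=\underline\rho\alpha/(8T^2)$ | $0$ | $1$ |
| oscillator | $\eta=\underline\rho\kappa/(8n_0^2+4K_0)$ | $i_1\underline\rho\kappa/2$ | $1$ |
| integrator | $\alpha^+=\eta e^{\gamma n}/(3n+3)$ | $3i_2\alpha^+$ | $s$ |

Note that $\alpha^+>\eta$.

**Lemma 3.** *Let a chain be charged with level $\alpha$ at time $j$. Let $[b,b+n)$ be a window with $b\ge j$ and $n\ge n_1$, and let $T\ge b+n-j$. Then, for some $i_1,i_2,s$, appending the stage gives a chain charged with level $\alpha^+$ at a time $j^+\in[b,b+n)$.*

*Proof:* Append first only the clock. By Lemma 2, its incoming force is exactly $\kappa$ on $[j,j+T)$, here and in every extension. For $k<j+T$ its output is $\omega_k=\kappa\sum_{i=j}^kw_{ki}$, which is zero for $k<j$. Choose $i_1=\lceil2\omega_{b-1}/(\underline\rho\kappa)\rceil$ and write $\tau=i_1\underline\rho\kappa/2$. By (7), $i_1$ is in the permitted range, and

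$$\omega_k\le\tau\quad(k<b),\qquad\omega_k\ge\tau+\underline\rho\kappa/2\quad(b\le k<b+n).$$

Append next the oscillator. By (P), it receives no force before $b$. During the following $n_0$ steps, its link lowers the output of the clock by at most $2n_0^2\eta$. The argument of that link is thus at least

$$\underline\rho\kappa/2-(2n_0^2+K_0)\eta>0,$$

and its force equals $\eta$. Lemma 1 now gives a sign $s$ and a time in the window at which the oscillator has $so_k\ge3(n+1)\alpha^+$.

Among the $n+1$ open intervals $(3i\alpha^+,3(i+1)\alpha^+)$, $0\le i\le n$, one contains none of the $n$ values of $so_k$ on the window. Let $i_2$ be its index, and let $j^+$ be the first time with $so_k>3i_2\alpha^+$. Then $j^+$ lies in the window and $so_{j^+}\ge3(i_2+1)\alpha^+$.

Append finally the last integrator, and consider any extension. By (P), the links beyond the oscillator carry no force before $j^+$, and the states at time $j^+$ are unchanged. At that time the input of the oscillator, and hence its output, differs from the value just considered by at most $\eta+\alpha^+$. The output of the new integrator is at most $\alpha^+$. The link between them therefore has argument at least

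$$3\alpha^+-(\eta+\alpha^+)-\alpha^+>0,$$

so its force at time $j^+$ is $\alpha^+$. Its later forces are nonnegative, and the first bound in (7) gives the second condition for being charged. $\square$

### C. One instance for all schedules

The stage in Lemma 3 depends on the schedule. This dependence is removed by including all possible lists of stages, with initial values that decrease with the length of their description, as in Kraft's inequality [11].

Fix a constant $K\ge3$ such that, for every $T$, there are at most $KT^4$ stage descriptions with this $T$, and each satisfies $\alpha^+/\alpha\ge e^{\gamma n}(KT)^{-3}$. Fix the horizon $N$ and put $\Lambda=\log(KN)$.

A *trap* is associated with every nonempty list of stage descriptions such that $\sum_i\log(KT_i)\le3\Lambda$. It starts with an integrator whose initial value, and first level, is

$$\alpha_0=\prod_i(KT_i)^{-6}.$$

The listed stages follow, each using the level defined by its predecessor. The trap ends with the integrator of Lemma 2, taken with $T=N$ and the final level $\alpha$. This level satisfies

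$$\log\alpha\ge\sum_i\big(\gamma n_i-9\log(KT_i)\big), \tag{12}$$

where $n_i$ here denotes the window length of the $i$th stage.

The sum of $(KT)^{-6}$ over all stage descriptions is at most $K^{-5}\sum_TT^{-2}<1/2$. Consequently, the initial values of all traps sum to at most one. Each is at least $(KN)^{-18}$, so there are at most $(KN)^{18}$ traps, each with at most $3\Lambda$ stages.

**Lemma 4.** *There is a constant $C_1$ such that, for every schedule and every $k<N$, either some trap has a link of value at least $\underline\rho^2/16$ at time $k$, or $\sum_{i\le k}w_{ki}\le C_1N$.*

*Proof:* Suppose that the first alternative fails. Consider disjoint windows $[b_i,b_i+n)\subset[0,k)$ with $b_0<\dots<b_r$ and a common length $n\ge n_1$. Put

$$T_0=N,\qquad T_i=2(b_i-b_{i-1})\quad(i\ge1),\qquad\Sigma=\sum_{i=1}^r\log(KT_i).$$

The two inequalities

$$\Sigma\le2\Lambda,\qquad(r+1)\gamma n-9\Sigma\ge10\Lambda \tag{13}$$

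cannot both hold. To see this, note that the $T_i$ determine $\alpha_0$, and that $T_i\ge b_i+n-b_{i-1}$ for $i\ge1$. Lemma 3 can thus be applied to the windows in succession, producing a chain that is charged before time $k$. The first inequality in (13) says that its list of stages defines a trap. The second, with (12), gives $\alpha\ge N$. By Lemma 2, the last link of this trap has value at least $\underline\rho^2\alpha^2/(16N^2)\ge\underline\rho^2/16$ at time $k$, a contradiction.

Taking $r=0$ shows that $[0,k)$ contains no window with $n\ge n_1$ and $\gamma n\ge10\Lambda$. For the remaining $n\ge n_1$, take $r=\lceil20\Lambda/(\gamma n)\rceil$, so that $20\Lambda\le r\gamma n\le30\Lambda$. If

$$b_r-b_0\le re^{\gamma n/18}/(2K),$$

concavity of the logarithm gives $\Sigma\le r\gamma n/18$, which implies (13). Any $r+1$ disjoint windows must therefore be spread more widely. Hence the largest number $\nu_n$ of disjoint windows of length $n$ in $[0,k)$ satisfies

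$$\nu_n\le r+2KNe^{-\gamma n/18}\le\frac{30\Lambda}{\gamma n}+2KNe^{-\gamma n/18}. \tag{14}$$

Cut $\{0,\dots,k\}$ into blocks after each index $l<k$ with $\beta_l<1-\delta$, and let $M_1,M_2,\dots$ be their sizes. A block of size greater than $n$ contains a window of length $n$ in $[0,k)$. By (14),

$$\begin{aligned}\sum_pM_p^2&=\sum_{n\ge0}(2n+1)\,\#\{p:M_p>n\}\\&\le n_1^2N+\sum_{n_1\le n<10\Lambda/\gamma}3n\nu_n=O(N+\Lambda^2)=O(N).\end{aligned}$$

If $l$ lies $q$ blocks after $i$, then $\beta_i\cdots\beta_{l-1}\le(1-\delta)^q$. From (6) and the Cauchy-Schwarz inequality,

$$\sum_{i\le k}w_{ki}\le2\sum_{q\ge0}(1-\delta)^q\sum_pM_pM_{p+q}\le\frac2\delta\sum_pM_p^2=O(N).\qquad\square$$

The preceding lemmas combine into the main result.

**Proposition 1.** *Under Assumption 1 there is a constant $\kappa_0>0$ with the following property. For all $c,L>0$ with $cL=\ell$ and every $N\ge1$, there exist a problem (1) and an initial point $v_0\ne v^*$ such that every schedule allowed by Assumption 1 gives*

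$$d(\mu_k)-d^*\ge\kappa_0\,\frac{\|v_0-v^*\|^2}{cN},\qquad0\le k<N. \tag{15}$$

*The problem is a strictly convex QP of dimension polynomial in $N$: the function $f_1$ is linear plus the indicator of bound constraints, $A'A$ is invertible, and $P$ is diagonal with smallest eigenvalue $1/L$.*

*Proof:* Take the direct sum of the following parts:

- all the traps;
- one isolated oscillator at zero, which ensures that $\ell$ is an eigenvalue of $Q$;
- a chain of two integrators with initial values $1$ and $0$, whose link has threshold $0$ and weight $1/(4C_1N)$.

Then $1\le\|v_0\|^2\le2$. Under the second alternative of Lemma 4, (6) shows that the link of the last part has argument at least $1/2$. Thus, for every schedule and every $k<N$,

$$d_1(\mu_k)\ge\min\{\underline\rho^2/16,\ 1/(8C_1N)\}. \tag{16}$$

Now replace the zero diagonal entries of $Q$ by $\varepsilon\in(0,\ell)$. The points $\mu_0,\dots,\mu_{N-1}$ are jointly continuous in $\varepsilon\ge0$ and in the first $N$ terms of the schedule, which range over a compact set. They lie in the subspace $\operatorname{dom}d_1$, on which $d_1$ is continuous. For one sufficiently small $\varepsilon$, (16) therefore holds for all schedules with half its right-hand side. Both $d_1$ and $d_2$ are nonnegative and vanish at zero, so $d^*=0$ and $v^*=0$. This proves (15).

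To recover the primal problem, let the columns of $-A$ be the linear forms in (9), together with one normal to the line of each oscillator. They are independent, because link $i$ of a chain is the first to involve element $i$. Let $f_1(x)=\sum_i\tau_ix_i$, summed over the links, with the constraints $0\le x_i\le\eta_i$ and the remaining variables free. Then $f_1^*(-A'\lambda)=d_1(\lambda)$, and $f_2(z)=\frac12z'Q^{-1}z$ completes (1). $\square$

An adaptive rule that respects the parameter ranges produces some schedule on this QP, so it obeys (15) whatever information it uses. Restarts that return to an earlier $v_j$ with zero momentum, like the rollback in [3], are covered too. After the abandoned steps are deleted, each computed point belongs to a shorter run of (2). By (5), the order $1/N$ in (15) is optimal.

## IV. ACCELERATION UP TO THE LIMIT

The next result shows that $5/3$ in Assumption 1(a) cannot be lowered. Its proof combines subgradient inequalities at consecutive iterates in both directions, in the spirit of the Zames-Falb multipliers discussed in [12]. The constants have not been optimised.

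**Proposition 2.** *Consider any problem (1) with $cL\le5/3$. With $\rho_k\equiv4/3$ and $\beta_k=(k+450)/(k+601)$, the iteration (2) satisfies*

$$d(\mu_k)-d^*\le\frac{80\,\|v_0-v^*\|^2}{c\,(4+k/150)^2},\qquad k\ge0.$$

*Proof:* Use the normalisation of Section II-A. The remaining notation is local to this proof. Put $\sigma=1/150$ and $t_k=4+\sigma k$, so that $\beta_k=(t_k-1)/t_{k+1}$. Let $W=\frac34(I+Q)$, and write $|\cdot|$ for the norm of the inner product $\langle x,y\rangle_W=x'Wy$. Define

$$\hat v_k=(I+Q)^{-1}v_k,\quad m_k=\lambda_k-\hat v_k,\quad p_k=\hat v_{k+1}-\hat v_k,\quad g_k=m_k-p_k.$$

Then $m_0=0$, $m_{k+1}=\beta_kp_k$ and $G_k=Wg_k$. Moreover,

$$D:=\mu_{k+1}-\mu_k=m_{k+1}-g_k+W(g_k-g_{k+1}).$$

Take (3) at index $k+1$ and point $\mu_k$ with weight $3/2$, and at index $k$ and point $\mu_{k+1}$ with weight $1/2$. Their sum is

$$\Delta_{k+1}-\Delta_k\le\tfrac12\langle(I-Q)(3g_{k+1}-g_k),D\rangle_W-\|D\|_Q^2. \tag{17}$$

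Introduce the nonnegative form

$$U(p,g)=\tfrac12\big|p+\tfrac12(Q-I)g\big|^2+\tfrac12\langle g,Q(2I-Q)g\rangle_W.$$

Along an eigenvector of $Q$ with eigenvalue $q$, write $w=\frac34(1+q)$ and $D=m-g+w(g-g^+)$. Comparison of coefficients gives the identity

$$\begin{aligned}\tfrac12(1-q)w(3g^+-g)D-qD^2={}&U(m,g)-U(m-g^+,g^+)\\&-\tfrac12qw(m+g-g^+)^2-\tfrac18q(5-3q)(m-g)^2.\end{aligned}$$

The last two terms are nonpositive for $0\le q\le5/3$. By (17), the energy $E_k=\Delta_k+U(p_k,g_k)$ therefore satisfies

$$E_{k+1}\le\Delta_k+U(\beta_kp_k,g_k)=E_k-\theta_k\langle r_k,p_k\rangle_W+\tfrac12\theta_k^2|p_k|^2,$$

where

$$\theta_k=1-\beta_k=\frac{1+\sigma}{t_{k+1}}\le\frac13,\qquad r_k=\tfrac12(3I-Q)p_k+\tfrac12(Q-I)m_k.$$

Since $\frac12(3-q)-\frac38(q-1)^2\ge\frac12$ on $[0,5/3]$, Young's inequality gives $\langle r_k,p_k\rangle_W\ge\frac12|p_k|^2-\frac16|m_k|^2$. Hence

$$E_{k+1}\le E_k-\theta_k\big(\tfrac13|p_k|^2-\tfrac16|m_k|^2\big). \tag{18}$$

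Next let $J_k=\frac12|\hat v_k|^2+t_k\langle\hat v_k,m_k\rangle_W$. From $t_{k+1}m_{k+1}=(t_k-1)p_k$ one obtains

$$J_k-J_{k+1}=t_k\langle g_k,\hat v_k\rangle_W-(t_k-\tfrac12)|p_k|^2.$$

By (4), $\Delta_k\le\langle g_k,\hat v_k+m_k\rangle_W$. Together with $U(p_k,g_k)\le\frac94(|p_k|^2+|m_k|^2)$, this yields

$$t_kE_k\le J_k-J_{k+1}+4t_k\big(|p_k|^2+|m_k|^2\big). \tag{19}$$

Put $\Sigma_n=\sum_{k<n}t_k|p_k|^2$. Since $t_k|m_k|\le t_{k-1}|p_{k-1}|$ and $t_{k-1}t_{k+1}\le t_k^2$, one has $\sum_{k<n}t_{k+1}|m_k|^2\le\Sigma_n$. Multiply (18) by $t_{k+1}^2$, use $t_{k+1}^2-t_k^2\le3\sigma t_k$ and (19), and sum over $k<n$:

$$t_n^2E_n\le16E_0+3\sigma(J_0-J_n)+\big(24\sigma-\tfrac16\big)\Sigma_n. \tag{20}$$

The last term is nonpositive.

Fix $N$ and let $M=\max_{n\le N}t_n^2E_n$. The definition of $r_k$ gives $|p_k|\le\frac32|r_k|+\frac12|m_k|$ and $|r_k|^2\le2E_k$. Thus, for $k<N$,

$$t_{k+1}|m_{k+1}|\le\tfrac32\sqrt{2M}+\tfrac12t_k|m_k|.$$

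It follows that $t_n|m_n|\le3\sqrt{2M}$, and so $-J_n\le\frac12t_n^2|m_n|^2\le9M$ for $n\le N$. Now (20) implies

$$(1-27\sigma)M\le16E_0+3\sigma J_0.$$

Finally, $\|G_0\|\le\|v_0\|$ and $\|\lambda_0\|\le\|v_0\|$ give $\Delta_0\le\|v_0\|^2$ and $|p_0|^2\le\frac43\|v_0\|^2$. Hence $E_0\le4\|v_0\|^2$. Since also $J_0\le\|v_0\|^2$, we obtain $M\le80\|v_0\|^2$, and $\Delta_k\le E_k$ completes the proof. $\square$

## V. CONCLUSION

The penalty range of the accelerated ADMM of [1] can be enlarged from $c<1/L$ to $c\le5/(3L)$ by changing its parameters. With extrapolation in $[0,1]$ and relaxation in $[\underline\rho,2]$, it can be enlarged no further. Beyond that penalty, the worst-case dual error of the best of $N$ iterates is $\Theta(1/N)$, as for classical ADMM, even when the schedule and its restarts are optimised for each problem separately. For the unit-relaxation heuristic, the same conclusion holds as soon as $cL$ exceeds the golden ratio.

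The hard QP depends on $N$, and no bound is imposed on the condition number of $P$, so restarting may still help on particular problems. The lower bound does not cover varying penalties, averaged or anchored iterates, or parameters outside the stated ranges.
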